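\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stereological determination of particle size distributions\\ for convex bodies of unknown shape}
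\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that convex particles are scattered with random orientations in an opaque medium, and that only their profiles in a planar section are seen. Methods for recovering the particle size distribution require the shape of the particles to be specified. We show that this is unnecessary. If the particles are similar to one arbitrary, unknown convex body, then the distribution of the profiles determines the distribution of the particle volumes. The same holds if the shapes are random, of bounded elongation and independent of the volumes. Without independence, only three classical moments remain identifiable. For sizes in a compact interval we propose a least squares estimator which uses no information about shape, and prove that it attains the minimax rate $1/\log n$. For similar polyhedra the rate $n^{-1/2}$ is attainable in supremum norm, even if the polyhedron is unknown.
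\end{abstract}

\section{Introduction}
Wicksell's corpuscle problem \cite{Wicksell1925} asks for the size distribution of balls hidden in an opaque medium, given the discs which they leave in a planar section. The same question arises for cells in a tissue, crystals in a rock and grains in a steel, but such particles are not balls. The usual remedy, called unfolding, is to postulate another shape, work out how its random sections are distributed, and invert the resulting integral equation. The answer depends on the postulated shape, which is just as hidden as the sizes. Largely for this reason, much of stereology has turned to three-dimensional probes, such as pairs of parallel sections \cite{Sterio1984,Baddeley2004}.

We study the unfolding problem when the shape is not known. In the basic setting all particles are similar to one convex body, about which nothing is assumed. More generally, each particle may have its own random shape, drawn from an unknown distribution independently of its volume. The data are the section profiles themselves, without their positions or orientations. We ask whether these data determine the distribution of the particle volumes, and how well it can be estimated.

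For balls, the optimal pointwise rate of estimation is $\sqrt{\log n/n}$, see \cite{Groeneboom1995,Golubev1998}. The integral equation for a general known shape is due to Santal\'o \cite{Santalo1955}, and it is studied with the Mellin transform in \cite{Kiselak2019}. Our starting point is the work of van der Jagt, Jongbloed and Vittorietti \cite{vdJagt2024}. For a known shape they write a profile area as a product of two independent factors, and deduce identifiability and a consistent estimator. Cubes and certain specified families of polyhedra are treated in \cite{Ohser1997,Ohser1995}, where the shape of a profile is used alongside its size.

For unspecified shapes much less is known. The first two moments of the volume-weighted volume distribution can be estimated from a single section \cite{Jensen1985,Baddeley2004}. Beyond such mean values, the results we know of are negative. Cruz-Orive \cite{CruzOrive1976} showed that sections do not determine the joint size-shape distribution of ellipsoids. Thom \cite{Thom2025} recently constructed two non-congruent polyhedra whose random sections have the same distribution. Hence one cannot proceed by first identifying the shape and then unfolding.

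Our main result is that the volume distribution is nevertheless identifiable (Theorem \ref{thm_ident}). For similar particles this holds for every convex body and every size distribution with a finite mean. The number of particles per unit volume is then determined by a single section as well. The idea is to use every chord of a profile as the axis for a classical volume estimator, the rotator. This gives two observable functions which are blurred by the same unknown kernel, and the kernel can be eliminated between them. We also determine exactly which linear functionals of the volume distribution survive if shape may depend on volume (Theorem \ref{thm_three}).

The elimination leads to a linear integral equation in which the shape does not appear, and to an estimator defined by a convex quadratic program. For sizes in a given compact interval this estimator is minimax rate optimal (Theorems \ref{thm_upper} and \ref{thm_lower}). The worst case is logarithmic, although moments are always estimated at a polynomial rate. For similar polyhedra, the shapes simulated in \cite{vdJagt2024}, the situation is far better than for balls: the size distribution can be estimated at the parametric rate, whether or not the polyhedron is known (Theorem \ref{thm_poly}).

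Section \ref{sec_prelim} fixes the notation and the model. The integral equation is derived in section \ref{sec_equation}, and identifiability is the subject of section \ref{sec_ident}. The estimator is defined in section \ref{sec_estimator} and analysed in section \ref{sec_rate}. Section \ref{sec_poly} deals with polyhedra, and section \ref{sec_conclusion} concludes. The more technical proofs are collected in Appendix \ref{sec_appendix}.

\section{Preliminaries}\label{sec_prelim}
By a convex body we mean a compact convex set with interior points. A \emph{profile} is a planar convex body, regarded up to congruence. Bodies and profiles carry the topology of the Hausdorff metric, and $d(\cdot)$ denotes the diameter. Functions of profiles are Borel, and are set to zero on empty or degenerate sections.

We write $\mathrm{d}T$, $\mathrm{d}L$ and $\mathrm{d}\ell$ for the motion invariant measures on planes in $\RR^3$, lines in $\RR^3$, and lines within a given plane. In each case the direction has the uniform probability distribution, and the position has Lebesgue measure on the orthogonal complement. The planes hitting a convex body $X\subset\RR^3$ then have measure $\bar b(X)$, the mean width of $X$. With $|\cdot|$ denoting length, we have the classical formulas \cite{Santalo2004}
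\begin{equation}\label{eq_classical}
\int\area(X\cap T)\dd T=\int|X\cap L|\dd L=\vol(X),\qquad \int|X\cap L|^4\dd L=\frac3\pi\vol(X)^2 .
\end{equation}

Consider a stationary and isotropic system of convex particles, with $N_V$ particles per unit volume and typical particle $X$. A plane shows $N_A$ profiles per unit area, and the typical profile $P$ satisfies
\begin{equation}\label{eq_section}
N_A\,\EE f(P)=N_V\,\EE\int f(X\cap T)\dd T
\end{equation}
for all $f\ge0$, see \cite{Chiu2013}. As in \cite{vdJagt2024}, the observations $P_1,P_2,\dots$ are modelled as independent copies of $P$.

\begin{definition}[The model]\label{def_model}
The typical particle is $X=\Lambda K$. The \emph{shape} $K$ is a random convex body with volume $1$, centroid at the origin and distribution $Q$. The \emph{size} $\Lambda>0$ is independent of $K$ and has distribution function $H$. Both $\EE\Lambda$ and $\EE\bar b(K)$ are finite. The resulting distribution of $P$ is denoted by $\PP_{Q,H}$, and $\cQ_D$ is the class of all $Q$ such that $d(K)\le D$ almost surely.
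\end{definition}

The particle volume is $\Lambda^3$, so $H$ is equivalent to the volume distribution. Similar particles correspond to a point mass $Q$, which lies in $\cQ_D$ for some $D$. The orientation of $K$ is immaterial in (\ref{eq_section}).

The \emph{reference profile} $P_0$ is the typical profile in the case $\Lambda=1$. Thus
\[
\EE f(P_0)=\frac{1}{\EE\bar b(K)}\,\EE\int f(K\cap T)\dd T .
\]
The length-biased size distribution is given by $\mathrm{d}H^b(\lambda)=\lambda\dd H(\lambda)/\EE\Lambda$, and it determines $H$. The next lemma extends the factorization of areas in \cite{vdJagt2024} to whole profiles.

\begin{lemma}\label{lem_product}
Let $\Lambda_b\sim H^b$ be independent of $P_0$. Then $\Lambda_bP_0$ has distribution $\PP_{Q,H}$.
\end{lemma}
\begin{proof}
Rescaling the planes gives $\int f(\lambda K\cap T)\dd T=\lambda\int f(\lambda(K\cap T))\dd T$. Insert this in (\ref{eq_section}) and divide by the same identity for $f=1$.
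\end{proof}

\section{Derivation of a shape-free stereological integral equation}\label{sec_equation}
In this section we derive an equation for $H$ whose coefficients are all expectations over observed profiles. For a profile $P$ and a line $\ell$ in its plane, set
\[
R(P,\ell)=\pi\int_P\dist(x,\ell)\dd x .
\]
This is the rotator of Jensen and Gundersen \cite{Jensen1993}. If the section plane is turned uniformly about a fixed axis $\ell$, then $R$ is an unbiased estimator of the volume of the particle. The chord on the axis does not change while the plane turns. We may therefore weight the rotator by any function of the chord length, and then let the axis run over all lines. For a Borel function $g\ge0$ with $g(0)=0$, define
\[
\alpha_g(P)=\int g(|P\cap\ell|)\dd\ell,\qquad \beta_g(P)=\int g(|P\cap\ell|)\,R(P,\ell)\dd\ell .
\]

\begin{lemma}\label{lem_rotator}
For every convex body $X\subset\RR^3$,
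\[
\int\alpha_g(X\cap T)\dd T=\int g(|X\cap L|)\dd L,\qquad
\int\beta_g(X\cap T)\dd T=\vol(X)\int g(|X\cap L|)\dd L .
\]
In particular $\EE\alpha_g(P_0)=\EE\beta_g(P_0)$, whatever the shape distribution $Q$.
\end{lemma}
\begin{proof}
Let $(u,v,\theta)$ be a uniformly distributed orthonormal frame, and give $(p,s)\in\RR^2$ Lebesgue measure. The plane $T=\{x:\langle x,\theta\rangle=s\}$ contains the line $L=pv+s\theta+\RR u$. Choosing $(\theta,s)$ first, we see that the pair $(L,T)$ has measure $\mathrm{d}\ell\dd T$. Now choose $u$ first. Whatever $(v,\theta)$ is, the point $pv+s\theta$ has Lebesgue measure on $u^\perp$. Hence the same pair has measure $\mathrm{d}L\dd\phi/\pi$, where $\phi\in[0,\pi)$ is the angle of the plane $T=T_\phi$ about $L$. This proves the first formula. The second follows because, in cylindrical coordinates about $L$,
\[
\frac1\pi\int_0^\pi R(X\cap T_\phi,L)\dd\phi=\int_0^\pi\int_{X\cap T_\phi}\dist(x,L)\dd x\dd\phi=\vol(X).
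\]
For the last statement, recall that $\vol(K)=1$.
\end{proof}

Two choices of $g$ will be used. For $g(t)=t^x$ with $x>0$ we write $\alpha_x$ and $\beta_x$. These functionals are homogeneous of degrees $x+1$ and $x+4$, and satisfy $\alpha_x\le d^{x+1}$ and $\beta_x\le\pi d^{x+4}$. We set
\begin{equation}\label{eq_cx}
c_x:=\EE\alpha_x(P_0)=\EE\beta_x(P_0)>0 .
\end{equation}
For the indicator $g$ of $(r,\infty)$ we write $A_P(r)=\alpha_g(P)$ and $B_P(r)=\beta_g(P)$.

\begin{theorem}[Shape-free integral equation]\label{thm_equation}
Let $P\sim\PP_{Q,H}$, and set $A(r)=\EE A_P(r)$ and $B(r)=\EE B_P(r)$. Then
\begin{equation}\label{eq_main}
\int_0^\infty\lambda^2B\Big(\frac r\lambda\Big)\dd H(\lambda)=\int_0^\infty\lambda^5A\Big(\frac r\lambda\Big)\dd H(\lambda),\qquad r>0 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem_rotator}, $A_{P_0}(r)$ and $B_{P_0}(r)$ have the same mean $A_0(r)$. Scaling gives $A_{\mu P}(r)=\mu A_P(r/\mu)$ and $B_{\mu P}(r)=\mu^4B_P(r/\mu)$. By Lemma \ref{lem_product},
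\begin{equation}\label{eq_AB}
A(r)=\frac1{\EE\Lambda}\int\mu^2A_0\Big(\frac r\mu\Big)\dd H(\mu),\qquad
B(r)=\frac1{\EE\Lambda}\int\mu^5A_0\Big(\frac r\mu\Big)\dd H(\mu).
\end{equation}
Hence both sides of (\ref{eq_main}) equal $(\EE\Lambda)^{-1}\iint\lambda^2\mu^5A_0(r/(\lambda\mu))\dd H(\mu)\dd H(\lambda)$.
\end{proof}

The shape enters (\ref{eq_AB}) only through the kernel $A_0$. Cancelling a common unknown factor from two convolutions in this way is familiar in signal processing as the cross-relation method \cite{Xu1995}.

\section{Identifiability of the particle size distribution}\label{sec_ident}
For a positive random variable $Y$ let $\cM_Y(z)=\EE Y^z$, which is the Mellin transform up to a shift of the argument. On the imaginary axis it is the characteristic function of $\log Y$. If $Y$ is bounded, then $\cM_Y$ is continuous on $\{\Re z\ge0\}$ and holomorphic in the interior. We will use the following consequence of the Schwarz reflection principle: a function with these two properties which vanishes on an interval of the imaginary axis vanishes identically.

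\begin{lemma}\label{lem_moments}
Let $Y$ and $Y'$ be bounded positive random variables. Suppose that
\[
\cM_Y(x+3)/\cM_Y(x)=\cM_{Y'}(x+3)/\cM_{Y'}(x)
\]
for all $x$ in a non-empty open subinterval of $(0,\infty)$. Then $Y$ and $Y'$ have the same distribution.
\end{lemma}
\begin{proof}
By analyticity and continuity the identity holds for all $x\ge0$. Multiplying over $x=0,3,\dots,3(j-1)$ shows that the bounded variables $Y^3$ and $Y'^3$ have the same $j$th moment, for every $j$.
\end{proof}

\begin{theorem}[Identifiability]\label{thm_ident}
Suppose that $\PP_{Q,H}=\PP_{Q',H'}$, and that one of the following conditions holds:
\begin{enumerate}
\item $Q,Q'\in\cQ_D$ for some $D<\infty$.
\item $H$ and $H'$ have bounded support.
\end{enumerate}
Then $H=H'$.
\end{theorem}
\begin{proof}
Primes refer to the second model throughout. By Lemma \ref{lem_product}, $\Lambda_bP_0$ and $\Lambda_b'P_0'$ have the same distribution. It suffices to deduce that $\Lambda_b$ and $\Lambda_b'$ have the same distribution.

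Assume condition 1. For a bounded, scale invariant function $f$ of profiles, set
\[
\phi_f(z)=\EE\big[f(P_0)\,d(P_0)^z\big],\qquad\Re z\ge0 .
\]
Since $d(P_0)\le D$, this function is continuous, and holomorphic for $\Re z>0$. Note that $\phi_1=\cM_{d(P_0)}$. Computing $\EE[f(P)d(P)^{it}]$ in both models gives
\begin{equation}\label{eq_cf}
\phi_f(it)\,\cM_{\Lambda_b}(it)=\phi_f'(it)\,\cM_{\Lambda_b'}(it),\qquad t\in\RR .
\end{equation}
The two Mellin transforms are non-zero for small $|t|$. Comparing (\ref{eq_cf}) with the case $f=1$, we find that $\phi_f\phi_1'-\phi_f'\phi_1$ vanishes on an interval of the imaginary axis, hence everywhere. Therefore
\begin{equation}\label{eq_ratio}
\frac{\phi_f(y)}{\phi_1(y)}=\frac{\phi_f'(y)}{\phi_1'(y)},\qquad y>0 .
\end{equation}
Fix $x>0$. Apply (\ref{eq_ratio}) with $f=\alpha_x/d^{x+1}$ and $y=x+1$, and then with $f=\beta_x/d^{x+4}$ and $y=x+4$. By (\ref{eq_cx}) this gives
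\[
\frac{c_x}{\phi_1(x+1)}=\frac{c_x'}{\phi_1'(x+1)},\qquad\frac{c_x}{\phi_1(x+4)}=\frac{c_x'}{\phi_1'(x+4)} .
\]
Dividing the first identity by the second removes $c_x$ and $c_x'$. Lemma \ref{lem_moments} now shows that $d(P_0)$ and $d(P_0')$ have the same distribution, so $\phi_1=\phi_1'$. This function is non-zero on a dense subset of the imaginary axis. By (\ref{eq_cf}) and continuity, $\log\Lambda_b$ and $\log\Lambda_b'$ have the same characteristic function.

Now assume condition 2, and let $1\le x\le4$. Since $t^x\le t+t^4$, Lemma \ref{lem_rotator} and (\ref{eq_classical}) show that $c_x<\infty$. By homogeneity,
\[
\frac{\EE\beta_x(P)}{\EE\alpha_x(P)}=\frac{\cM_{\Lambda_b}(x+4)}{\cM_{\Lambda_b}(x+1)} .
\]
The left-hand side is the same in both models, so Lemma \ref{lem_moments} applies to $\Lambda_b$ and $\Lambda_b'$.
\end{proof}

\begin{corollary}\label{cor_similar}
Let all particles be similar to one unknown convex body, and let their mean size be finite. Then the profile distribution determines the particle volume distribution. Together with $N_A$ it also determines $N_V$.
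\end{corollary}
\begin{proof}
Any two point masses $Q,Q'$ satisfy condition 1. Moreover, (\ref{eq_classical}) and (\ref{eq_section}) give
\begin{equation}\label{eq_NV}
N_V=N_A\,\EE\area(P)\big/\EE\Lambda^3 .
\end{equation}
\end{proof}

The conclusion cannot be extended to the shape, because of Thom's example \cite{Thom2025}. The next example, which goes back in essence to Wicksell \cite{Wicksell1926}, shows that profiles cannot be replaced by their areas.

\begin{example}[Ellipsoids]\label{ex_ellipsoid}
For a positive definite matrix $S$, let $E_S=\{x:x^{\mathsf T}Sx\le1\}$. Its volume is $V(S)=\frac{4\pi}3(\det S)^{-1/2}$. Let $P_\theta=E_S\cap\theta^\perp$ and $h_\theta=3V(S)/(4\area(P_\theta))$. For $|u|<1$, the section with normal $\theta$ at height $uh_\theta$ is a translate of $\sqrt{1-u^2}\,P_\theta$. Hence, with $\mathrm{d}\theta$ the uniform distribution on the sphere,
\begin{equation}\label{eq_ellipsoid}
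\int f(E_S\cap T)\dd T=V(S)\int\frac3{4\area(P_\theta)}\int_{-1}^1f\big(\sqrt{1-u^2}\,P_\theta\big)\dd u\dd\theta .
\end{equation}
A profile area is thus $(1-U^2)\area(P_\theta)$, with $U$ uniform on $(-1,1)$ and independent of $\theta$. So congruent non-spherical ellipsoids produce the same area distribution as suitable balls of varying size.
\end{example}

Finally, we show what is lost if shape and volume may be dependent. Call a quantity \emph{determined by sections} if it takes the same value for any two stationary isotropic systems with the same $N_A$ and the same profile distribution. To avoid questions of integrability, we only consider typical particles which range over a compact set of convex bodies.

\begin{theorem}[Identifiability without independence]\label{thm_three}
Let $\psi$ be continuous on $(0,\infty)$. Then $N_V\,\EE\psi(\vol X)$ is determined by sections if and only if $\psi(v)$ is a linear combination of $v$, $v^2$ and $v^3$. The condition is necessary already for systems of ellipsoids.
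\end{theorem}
\begin{proof}
Sufficiency is classical. It follows from (\ref{eq_classical}) and Lemma \ref{lem_rotator} by taking $f=\area$, $f=\beta_1$ and $f=\frac\pi3\beta_4$ in (\ref{eq_section}).

For necessity we use Cayley's differential operator on symmetric $3\times3$ matrices,
\[
\Omega=\det\Big(\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial S_{ij}}\Big)_{i,j=1}^3 .
\]
Let $\varphi\ne0$ be smooth with compact support in the positive definite cone. Every term of $\Omega$ contains a derivative with respect to an entry of the last row, and $\Omega$ is invariant under rotations of the coordinates. Hence $\int F\,\Omega\varphi\dd S=0$ whenever $F$ is locally bounded and depends only on the restriction of the quadratic form $S$ to one plane $\theta^\perp$. The profile $P_\theta$ depends only on this restriction. By (\ref{eq_ellipsoid}), for bounded $f$,
\[
\int\Big(\int f(E_S\cap T)\dd T\Big)\frac{\Omega\varphi(S)}{V(S)}\dd S=0 .
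\]
Use the positive and negative parts of $V^{-1}\Omega\varphi\dd S$ as the intensity measures of two Poisson systems of uniformly rotated ellipsoids. By (\ref{eq_section}) they have the same $N_A$ and the same profile distribution.

Write $\psi(V(S))/V(S)=w(\det S)$. If $N_V\EE\psi(\vol X)$ is determined by sections, it follows that $\int w(\det S)\,\Omega\varphi(S)\dd S=0$ for all $\varphi$. That is, $\Omega(w\circ\det)=0$ in the sense of distributions. Cayley's identity for symmetric matrices \cite{Caracciolo2013} states that
\[
\Omega(\det S)^s=s\big(s+\tfrac12\big)(s+1)(\det S)^{s-1}.
\]
Let $\vartheta=t\,\mathrm{d}/\mathrm{d}t$ and $\mathcal D=t^{-1}\vartheta(\vartheta+\frac12)(\vartheta+1)$. The identity gives $\Omega(w\circ\det)=(\mathcal Dw)\circ\det$ for polynomials $w$. Since $\det$ is a submersion onto $(0,\infty)$, this extends to continuous $w$ by locally uniform approximation, and we obtain $\mathcal Dw=0$. Hence $w$ is a linear combination of $1$, $t^{-1/2}$ and $t^{-1}$, which is the claim.
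\end{proof}

In particular, without independence neither $N_V$ nor $N_V\EE\vol(X)^4$ is identifiable. This sharpens the indeterminacy found in \cite{CruzOrive1976}.

\section{Estimator for the particle size distribution}\label{sec_estimator}
Fix $0<m<M<\infty$, and let $\cH$ be the class of distribution functions concentrated on $[m,M]$. We estimate $H\in\cH$ by solving (\ref{eq_main}) in the least squares sense. Given the profiles $P_1,\dots,P_n$, define
\[
\hat A_n=\frac1n\sum_{i=1}^nA_{P_i},\qquad\hat B_n=\frac1n\sum_{i=1}^nB_{P_i},\qquad
\hat\Psi_n(G)(r)=\int\Big[\lambda^2\hat B_n\Big(\frac r\lambda\Big)-\lambda^5\hat A_n\Big(\frac r\lambda\Big)\Big]\dd G(\lambda).
\]
Let $\Psi(G)$ be the same expression with $A$ and $B$ in place of $\hat A_n$ and $\hat B_n$. Theorem \ref{thm_equation} says that $\Psi(H)=0$. Writing $\|\cdot\|_p$ for the norm of $L^p(0,\infty)$, we set
\begin{equation}\label{eq_estimator}
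\hat H_n\in\argmin_{G\in\cH}\|\hat\Psi_n(G)\|_2^2 .
\end{equation}
The integrand in $\hat\Psi_n$ is a continuous function of $\lambda$ with values in $L^2$. The criterion is therefore a weakly continuous convex quadratic function on the compact convex set $\cH$. A minimizer exists, and any measurable choice may be used. The estimator involves neither $Q$ nor $D$, and has no smoothing parameter.

\section{Consistency and rate of convergence}\label{sec_rate}
In this section, and in the proofs belonging to it, $C$ denotes a constant which depends only on $m$, $M$ and $D$ and may change from line to line. We first show that an approximate solution of (\ref{eq_main}) is close to $H$. The passage from moments to distributions by polynomial approximation is standard, see for example \cite{Kong2017}.

\begin{lemma}[Stability]\label{lem_stability}
Let $Q\in\cQ_D$ and $H,G\in\cH$. Let $\psi$ be continuous on $[m,M]$ with $\int\psi\dd H=0$. Denote by $e_J(\psi)$ the error of best uniform approximation of $\tilde\psi(v)=\psi(v^{1/3})/v$ on $[m^3,M^3]$ by polynomials of degree at most $J$. Then for all $J\ge1$,
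\[
\Big|\int\psi\dd G\Big|\le C\,e_J(\psi)+C^J\,\|\psi\|_\infty\,\|\Psi(G)\|_2 .
\]
\end{lemma}
\begin{proof}
Put $\delta=\|\Psi(G)\|_2$, $h_j=\int\lambda^{3j}\dd H$ and $g_j=\int\lambda^{3j}\dd G$. The kernel $A_0$ is the tail function of a measure on $(0,D]$ with total mass at most $D$ and moments $c_x$. By (\ref{eq_classical}), $c_1=1/\EE\bar b(K)\ge1/D$. H\"older's inequality gives $c_x\ge D^{1-2x}$ for $x\ge1$.

By (\ref{eq_AB}),
\[
\Psi(G)(r)=\frac1{\EE\Lambda}\iint\lambda^2\mu^2(\mu^3-\lambda^3)\,A_0\Big(\frac r{\lambda\mu}\Big)\dd H(\mu)\dd G(\lambda),
\]
which vanishes for $r>M^2D$. For $j\ge1$ and $x=3j-2$ we obtain
\[
\int_0^{M^2D}xr^{x-1}\,\Psi(G)(r)\dd r=\frac{c_x}{\EE\Lambda}\,(h_{j+1}g_j-h_jg_{j+1}).
\]
By the Cauchy--Schwarz inequality, the left-hand side is at most $C^j\delta$ in absolute value. Since $h_j,g_j\in[m^{3j},M^{3j}]$, it follows that $|g_{j+1}/h_{j+1}-g_j/h_j|\le C^j\delta$. Summing these bounds and multiplying by $h_{j+1}/g_1$ yields
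\[
\Big|\frac{g_{j+1}}{g_1}-\frac{h_{j+1}}{h_1}\Big|\le C^j\delta .
\]
These two ratios are the $j$th moments of the volume-weighted volume distributions $G_V$ and $H_V$. Here $G_V$ is the distribution of $\lambda^3$ under $\lambda^3\dd G(\lambda)/g_1$, and similarly for $H_V$.

A polynomial $p$ of degree at most $J$ has coefficients bounded by $C^J\|p\|_\infty$, with the norm taken on $[m^3,M^3]$. Hence $|\int p\dd(G_V-H_V)|\le C^J\delta\|p\|_\infty$. Take for $p$ the best approximation of $\tilde\psi$, so that $\|p\|_\infty\le2\|\tilde\psi\|_\infty$. The result follows from $\int\psi\dd G=g_1\int\tilde\psi\dd(G_V-H_V)$.
\end{proof}

\begin{theorem}[Consistency and rate of $\hat H_n$]\label{thm_upper}
Let $Q\in\cQ_D$ and $H\in\cH$. Then $\|\hat H_n-H\|_1\to0$ almost surely, and for $n\ge2$,
\[
\EE\|\hat H_n-H\|_1\le\frac C{\log n}.
\]
If $\psi$ is analytic in a neighbourhood of $[m,M]$, there are $C_\psi,\kappa>0$, depending only on $\psi,m,M,D$, such that
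\[
\EE\Big|\int\psi\dd\hat H_n-\int\psi\dd H\Big|\le C_\psi\,n^{-\kappa}.
\]
\end{theorem}
\begin{proof}
We have
\[
\epsilon_n:=\sup_{G\in\cH}\|\hat\Psi_n(G)-\Psi(G)\|_2\le C\big(\|\hat A_n-A\|_2+\|\hat B_n-B\|_2\big).
\]
The functions $A_{P_i}$ and $B_{P_i}$ are bounded by $C$ and vanish beyond $MD$. Hence $\EE\epsilon_n\le Cn^{-1/2}$, and $\epsilon_n\to0$ almost surely by the strong law in $L^2$. Since $\hat H_n$ is a minimizer and $\Psi(H)=0$,
\[
\|\Psi(\hat H_n)\|_2\le\|\hat\Psi_n(H)\|_2+\epsilon_n\le2\epsilon_n .
\]
The distance $\|\hat H_n-H\|_1$ is the supremum of $\int\psi\dd\hat H_n$ over all $1$-Lipschitz $\psi$ with $\int\psi\dd H=0$. For such $\psi$ we have $\|\psi\|_\infty\le M$, and $e_J(\psi)\le C/J$ by Jackson's theorem \cite{DeVore1993}. Lemma \ref{lem_stability} gives
\[
\|\hat H_n-H\|_1\le C/J+C^J\epsilon_n\qquad\text{for all }J\ge1 .
\]
This proves consistency. For the rate, take $J$ to be a small multiple of $\log n$, so that $C^J\le n^{1/4}$. If $\psi$ is analytic, then $e_J(\psi-\int\psi\dd H)$ decays geometrically by Bernstein's theorem \cite{DeVore1993}, uniformly in $H$. The same choice of $J$ gives the last statement.
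\end{proof}

Thus all moments of the size, and by (\ref{eq_NV}) the ratio $N_V/N_A$, are estimated at a polynomial rate uniformly over the shapes. For the distribution function itself the logarithm cannot be avoided. Recall that a ball of volume $1$ has diameter $(6/\pi)^{1/3}$.

\begin{theorem}[Minimax lower bound]\label{thm_lower}
Let $D>(6/\pi)^{1/3}$. There is a $c>0$ such that for all $n\ge2$,
\[
\sup_{Q\in\cQ_D}\ \inf_{\tilde H_n}\ \sup_{H\in\cH}\ \EE_{Q,H}\|\tilde H_n-H\|_1\ge\frac c{\log n},
\]
where the infimum is over all estimators based on $n$ profiles.
\end{theorem}

The proof is in Appendix \ref{sec_appendix}. The estimators in this bound may depend on $Q$. In the worst case over $\cQ_D$, therefore, knowing the shape distribution does not improve on the rate of $\hat H_n$.

The bounds $m$ and $M$ are not needed for consistency. The following result, also proved in the appendix, is the counterpart for unknown shapes of the consistency theorem in \cite{vdJagt2024}.

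\begin{corollary}\label{cor_consistency}
There is an estimator which converges weakly to $H^b$ with probability one, for every $H$ with a finite mean, every $D$ and every $Q\in\cQ_D$.
\end{corollary}

\section{The parametric rate for similar polyhedra}\label{sec_poly}
In this section all particles are similar to one convex polyhedron $K$ of volume $1$, so that the profiles are polygons. We need two lemmas, which are proved in Appendix \ref{sec_appendix}. The first says that the data confine $K$ to a countable list, even though they need not identify it.

\begin{lemma}\label{lem_algebraic}
Let $\FF\subset\RR$ be the field generated by the ratios of squared distances between vertices of $P_i$, for $i=1,2,\dots$. With probability one, $K$ is congruent to a polyhedron whose vertex coordinates are algebraic over $\FF$.
\end{lemma}

The second says that for known $K$ there is a bounded unbiased estimator of a multiple of $H$. The reason is that, with positive probability, the shape of a profile leaves only finitely many possibilities for the plane which produced it.

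\begin{lemma}\label{lem_kernel}
There is a function $u_K(P,\lambda)$, jointly Borel in the polyhedron $K$, the profile $P$ and $\lambda\in[m,M]$, with the following properties.
\begin{enumerate}
\item It is the difference of two Borel functions which are non-decreasing and right-continuous in $\lambda$, and bounded by a constant depending only on $K$, $m$ and $M$.
\item There is a $\pi_K>0$ such that, if the particles have shape $K$ and $H\in\cH$, then $\EE u_K(P,\lambda)=\pi_KH(\lambda)/\EE\Lambda$.
\end{enumerate}
\end{lemma}

For known $K$ one may thus estimate $H(\lambda)$ by $\sum_iu_K(P_i,\lambda)/\sum_iu_K(P_i,M)$. For unknown $K$ we use $\hat H_n$ to choose from the list.

\begin{theorem}[Parametric rate]\label{thm_poly}
There is an estimator $H_n^*$, depending only on $P_1,\dots,P_n$, $m$ and $M$, with the following property. If the particles are similar to any convex polyhedron and $H\in\cH$, then
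\[
\|H_n^*-H\|_\infty=O_{\PP}(n^{-1/2}).
\]
\end{theorem}
\begin{proof}
Every real number which is algebraic over $\FF$ has a finite description: it is the $i$th real root of a polynomial whose coefficients are given integer polynomials in finitely many observed ratios. A finite list of descriptions specifies a set of vertices. Enumerate all such lists, with repetitions if necessary, so that the $j$th list refers only to $P_1,\dots,P_j$. Let $K_j$ be the convex hull of the specified points if it is defined and has volume $1$, and a unit cube otherwise. By Lemma \ref{lem_algebraic}, almost surely some $K_j$ is congruent to $K$.

All functions below are considered on $[m,M]$. Define
\[
U_{j,n}(\lambda)=\frac1n\sum_{i=1}^nu_{K_j}(P_i,\lambda),\qquad U_j(\lambda)=\int u_{K_j}(P,\lambda)\dd\PP_{Q,H}(P).
\]
For fixed $j$ we claim that
\begin{equation}\label{eq_dkw}
\|U_{j,n}-U_j\|_\infty=O_\PP(n^{-1/2}).
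\end{equation}
Condition on $P_1,\dots,P_j$, which contribute $O(1/n)$ to the sum. After an affine rescaling, each of the two monotone functions in Lemma \ref{lem_kernel} has the form $\PP(\xi\le\lambda\mid P)$ for an auxiliary random variable $\xi$. The claim then follows from Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality for the empirical distribution of the $\xi$'s.

Call $j$ \emph{good} if $U_j(M)>0$ and $U_j/U_j(M)=H$. By Lemma \ref{lem_kernel}, the first good index $j^*$ is almost surely finite. With $t_n=(\log n)^{-1/2}$, call $j$ \emph{accepted} if
\[
U_{j,n}(M)\ge t_n\qquad\text{and}\qquad\big\|U_{j,n}/U_{j,n}(M)-\hat H_n\big\|_1\le t_n .
\]
Let $H_n^*=U_{j,n}/U_{j,n}(M)$ for the first accepted $j\le n$, and $H_n^*=\hat H_n$ if there is none. Extend it by $0$ to the left of $m$ and by $1$ to the right of $M$.

Fix $j$. By (\ref{eq_dkw}) and Theorem \ref{thm_upper}, the probability that $j$ is good but not accepted tends to zero. Suppose that $j$ is not good. Either $U_j(M)\le0$, or $U_j/U_j(M)$ and $H$ are distinct right-continuous functions which agree at $M$, and so have positive $L^1$ distance. Hence the probability that $j$ is accepted but not good also tends to zero. The first accepted index therefore equals $j^*$ with probability tending to one. Since $j^*$ is finite, (\ref{eq_dkw}) completes the proof.
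\end{proof}

\begin{remark}
The rate $n^{-1/2}$ is the one obtained when the sizes of the intersected particles are observed directly. Theorem \ref{thm_poly} needs no smoothness of $H$, but it is not claimed to be uniform in $K$. The search through the list relies on exactly measured profiles, and is not meant as a practical algorithm.
\end{remark}

\section{Concluding remarks}\label{sec_conclusion}
We have shown that unfolding does not require the particle shape to be known. For shapes of bounded elongation it is enough that shape is independent of volume, and without this assumption only three moments remain. The size distribution solves a linear equation with observable coefficients, and its least squares solution is minimax rate optimal.

Some questions are left open. We have not determined the best rate for a single convex shape in general. It is $n^{-1/2}$ for polyhedra and slower for balls, while the lower bound $1/\log n$ uses a continuum of shapes. We have also not studied the estimator (\ref{eq_estimator}) numerically.

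\appendix
\section{Appendix: proofs}\label{sec_appendix}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
The idea is that a dilation of the profiles can be imitated by a volume-preserving linear map, and hence absorbed by a smooth shape distribution.

Let $K_0$ be the centred ball of volume $1$, and let $|Y|$ denote the Frobenius norm. On $\mathrm{SL}(3,\RR)$ we have $|Y|^2\ge3$, with equality only for rotations. Fix $\tau>0$ such that $|Y|^2\le3+\tau$ implies $d(YK_0)\le D$. For $k\ge1$, let $Y$ have density
\[
q(Y)=Z_k^{-1}\big(3+\tau-|Y|^2\big)_+^{k+1}
\]
with respect to Haar measure, and let $Q\in\cQ_D$ be the distribution of $K=YK_0$. Integrating over $\{|Y|^2\le3+\tau/2\}$ shows that $Z_k\ge C^{-k}$.

Let $0\le f\le1$, and put $F(Y)=\int f(YK_0\cap\{x_3=s\})\dd s$ for invertible $Y$. Let $a_t=\diag(e^t,e^t,e^{-2t})$. Since $e^tY=\diag(1,1,e^{3t})\,a_tY$, we have $F(e^tY)=e^{3t}F(a_tY)$. The density $q$ is invariant under rotations, so it suffices to use horizontal planes. By the invariance of Haar measure,
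\begin{equation}\label{eq_absorb}
\EE\int f(e^tK\cap T)\dd T=\int F(e^tY)q(Y)\dd Y=\int F(Y)\,w_Y(t)\dd Y,
\end{equation}
where $w_Y(t)=e^{3t}q(a_{-t}Y)$.

For $t\in I=[\log m,\log M]$, only matrices $Y$ in a fixed compact set contribute, and there $F\le C$. We have $|a_{-t}Y|^2=y_1e^{-2t}+y_2e^{4t}$ with $0\le y_1,y_2\le C$. The function $w_Y$ is $k$ times continuously differentiable. At each point its $k$th derivative is either zero or equal to that of the entire function
\[
Z_k^{-1}e^{3t}\big(3+\tau-y_1e^{-2t}-y_2e^{4t}\big)^{k+1}.
\]
This function is bounded by $C^k$ within distance $1$ of $I$. Cauchy's estimate gives $|w_Y^{(k)}|\le C^kk!$ on $I$.

Let $h=\eta/k$ with $0<\eta\le\log(M/m)$. Let $H_0$ put mass $2^{1-k}\binom kj$ at $me^{jh}$ for the even $j\in\{0,\dots,k\}$, and let $H_1$ do the same for the odd $j$. The supports are at distance at least $mh$, so $\|H_0-H_1\|_1\ge mh$. The integral of $w_Y(\log\lambda)$ against $H_0-H_1$ is $\pm2^{1-k}$ times a $k$th order difference with step $h$. Its absolute value is at most $h^kC^kk!\le(C\eta)^k$. We fix $\eta$ so small that this is at most $e^{-k}$.

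By (\ref{eq_absorb}), the values of $\EE\int f(\Lambda K\cap T)\dd T$ under $H_0$ and $H_1$ differ by at most $Ce^{-k}$, uniformly in $f$. For $f=1$ they are bounded below by $1/C$. Hence $\PP_{Q,H_0}$ and $\PP_{Q,H_1}$ are within total variation distance $Ce^{-k}$. Choose $k=\lceil\log(2Cn)\rceil$. The distributions of the two samples are then within distance $1/2$. By Le Cam's two-point bound, every estimator has risk at least $mh/4=m\eta/(4k)$ under $H_0$ or under $H_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_consistency}]
Take continuous functions $f_k$ of profiles, with values in $[0,1]$, which determine weak convergence. Set $\varrho(\PP,\PP')=\sum_k2^{-k}|\int f_k\dd(\PP-\PP')|$, and let $\PP_n$ be the empirical distribution. By the bounded differences inequality and the Borel--Cantelli lemma, almost surely $\varrho(\PP_n,\PP_{Q,H})<n^{-1/3}$ for all large $n$.

Let $D_n$ be the least integer such that $\varrho(\PP_n,\PP_{Q_n,H_n})<n^{-1/3}$ for some pair $(Q_n,H_n)$ with $Q_n\in\cQ_{D_n}$. Pick such a pair from a fixed countable $\varrho$-dense set, and take $H_n^b$ as the estimator. If there is no such pair, the estimator is arbitrary. Almost surely, $D_n\le\lceil D\rceil$ eventually and $\PP_{Q_n,H_n}\to\PP_{Q,H}$ weakly.

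By Blaschke's selection theorem $\cQ_{\lceil D\rceil}$ is weakly compact. Every subsequence thus has a further subsequence along which $Q_n\to Q'$. For bounded continuous $f$ the map $K\mapsto\int f(K\cap T)\dd T$ is continuous, by dominated convergence, so the reference profiles converge in distribution to $P_0'$. The identity $\log\Lambda_b=\log d(P)-\log d(P_0)$ shows that $(H_n^b)$ is tight in $(0,\infty)$ along this subsequence. For any limit $\Lambda_b'$, the product $\Lambda_b'P_0'$ has the distribution of $\Lambda_bP_0$. The proof of Theorem \ref{thm_ident} under condition 1 used nothing else, and gives $\Lambda_b'\sim H^b$.
\end{proof}

For the remaining two proofs we need some elementary geometry. A plane \emph{crosses} a facet of $K$ if it meets its relative interior without containing it. The facet then contributes a side to the section. Crossing is an open condition on the plane.

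\begin{lemma}\label{lem_crossing}
Let $K$ be a convex polyhedron.
\begin{enumerate}
\item Suppose that $K$ is not a parallelepiped. Then any two non-parallel facets belong to a triple of facets with independent normals such that some plane crosses this triple and a fourth facet which is parallel to none of the three.
\item There are facets $F_1,\dots,F_4$ such that the planes of $F_1,F_2,F_3$ meet in a single point, which is not in the plane of $F_4$, and such that for every facet $F$ some plane crosses $F_1,\dots,F_4$ and $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q,q'$ be relative interior points of edges or facets, not lying in a common facet, and let $F$ be any facet. All but finitely many planes through $q$ and $q'$ cross every facet containing $q$ or $q'$. Infinitely many of them cross $F$, since the line $qq'$ is not in the plane of $F$. We apply this observation twice.

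For part 1, let $F',F''$ be the given facets. The normals of $F'$ and its neighbours span $\RR^3$, so some neighbour of $F'$ completes an independent triple. Take $q$ on its common edge with $F'$, and take $q'$ in $F''$. As $K$ is not a parallelepiped, some facet $F$ is parallel to none of the three.

For part 2, note that pairwise coplanar lines are all coplanar, all concurrent or all parallel. Hence $K$ has two edges on skew lines. Take $q$ and $q'$ on these edges. The four facets containing them have normals which span $\RR^3$, and their planes have no common point. It remains to number them suitably.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_algebraic}]
We may write $P_i=\Lambda_{b,i}(K\cap T_i)$, with independent planes $T_i$ distributed according to the normalized measure $\mathrm{d}T$ on the planes hitting $K$. Almost surely the $T_i$ are dense among these planes, and avoid the finitely many null sets which occur below. These null sets depend only on $K$.

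A real number is algebraic over $\FF$ if it is annihilated by every derivation of the field $\RR$ which vanishes on $\FF$ \cite[Chapter VIII]{Lang2002}. Fix such a derivation and denote it by a dot, acting entrywise on vectors and matrices. We show that it annihilates all ratios of squared distances between vertices of $K$. These ratios are then algebraic over $\FF$. The Gram--Schmidt procedure, followed by rescaling to volume $1$, gives the required copy of $K$.

\emph{The basic equations.} Take three facets with independent normals, and affine coordinates in which they lie in the three coordinate planes. The Euclidean inner product is $\Gamma(v,w)=v^{\mathsf T}\Gamma w$ for a positive definite matrix $\Gamma$. We write $a\cdot v=\sum_ia_iv_i$ and $a^\perp=\{v:a\cdot v=0\}$, also for complex vectors.

Let $T=\{a\cdot x=1\}$ be one of the $T_i$ which crosses the three facets. The barycentric coordinates of the vertices of $K\cap T$ with respect to three of them lie in $\FF$. Hence the map $p\mapsto\dot p$ on the vertices extends to an affine map on $T$. Its $i$th component vanishes at two points of the line $T\cap\{x_i=0\}$, and so is a multiple of $x_i$. Thus $\dot p=Wp$ for all vertices $p$, with a diagonal matrix $W$ depending on $T$. Since ratios of squared distances between these vertices are annihilated, there is a number $\kappa$ such that
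\begin{equation}\label{eq_metric}
\dot\Gamma(v,v)+2\Gamma(v,Wv)=\kappa\,\Gamma(v,v),\qquad v\in a^\perp .
\end{equation}
Indeed, this holds for the three sides of a triangle of vertices, which determine a quadratic form on $a^\perp$. If $T$ also crosses a facet with equation $b\cdot x=c$, where $\dot b=0$, then
\begin{equation}\label{eq_facet}
b\cdot Wx=\dot c\qquad\text{on the line }T\cap\{b\cdot x=c\}.
\end{equation}
In particular, $Wb$ is a linear combination of $a$ and $b$.

Let $\mathcal C=\{v\in\CC^3:\Gamma(v,v)=0\}$. This is the cone over a smooth conic, so a quadratic form which vanishes on $\mathcal C$ is a multiple of $\Gamma$.

\emph{Parallelepipeds.} In this case take coordinates with $K=[0,1]^3$, and use the planes crossing all six facets. Equation (\ref{eq_facet}) gives $W=0$. By (\ref{eq_metric}), $\dot\Gamma$ and $\Gamma$ are linearly dependent on $a^\perp$. Linear dependence on $a^\perp$ is a polynomial condition on $a$, as one sees by substituting $v=a\times u$. It holds on a dense subset of a non-empty open set in $\RR^3$, hence for all $a\in\CC^3\setminus\{0\}$. Since $\Gamma$ vanishes on no plane, $\dot\Gamma$ vanishes on $\mathcal C$. So $\dot\Gamma$ is a multiple of $\Gamma$, which proves the claim. From now on $K$ is not a parallelepiped.

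\emph{Angles between facets.} Take four facets as in part 1 of Lemma \ref{lem_crossing}, and use the triple for the coordinates. After rescaling and permuting the axes, the fourth facet has $b=(1,1,0)$ or $b=(1,1,1)$. Set $\Delta_a=\diag(0,0,1)$ in the first case and $\Delta_a=\diag(a)$ in the second. Almost surely $a_3\ne0$. In both cases (\ref{eq_facet}) then shows that $W$ is a linear combination of the identity and $\Delta_a$.

Let $\Phi_a(v)=\Gamma(v,\Delta_av)$. By (\ref{eq_metric}), the quadratic forms $\dot\Gamma$, $\Phi_a$ and $\Gamma$ are linearly dependent on $a^\perp$. As before, this extends to all $a\in\CC^3\setminus\{0\}$. For independent $v,w\in\mathcal C$, take $a=v\times w$. Since $\Gamma$ does not vanish on $a^\perp$, we obtain
\begin{equation}\label{eq_null}
\dot\Gamma(v,v)\,\Phi_a(w)=\dot\Gamma(w,w)\,\Phi_a(v).
\end{equation}

In the first case $\Phi=\Phi_a$ does not depend on $a$. It is a product of two non-zero linear forms, so $\Phi(v)\ne0$ for some $v\in\mathcal C$. By (\ref{eq_null}), $\dot\Gamma$ is a constant multiple of $\Phi$ on $\mathcal C$. Hence it is a linear combination of $\Phi$ and $\Gamma$.

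In the second case choose a non-zero $v\in\mathcal C$ with $\dot\Gamma(v,v)=0$, which is possible because two complex conics meet. We claim that the linear function $w\mapsto\Phi_{v\times w}(v)$ is not zero. Otherwise $\sum_ia_iv_i(\Gamma v)_i=0$ whenever $a\cdot v=0$. Then $(\Gamma v)_i$ has the same value for all $i$ with $v_i\ne0$. The principal submatrices of $\Gamma$ are real and invertible, so $v$ would be a complex multiple of a real vector. This contradicts $\Gamma(v,v)=0$. By (\ref{eq_null}), $\dot\Gamma$ therefore vanishes on $\mathcal C$ outside one plane, hence on all of $\mathcal C$, and it is a multiple of $\Gamma$.

In both cases $\dot\Gamma=Z\Gamma+\Gamma Z$ for a diagonal matrix $Z=\diag(z_1,z_2,z_3)$. The matrix $N=\Gamma^{-1}$ is the Gram matrix of normals of the three facets, and $\dot N_{ij}=-(z_i+z_j)N_{ij}$. So the cosines $N_{ij}/\sqrt{N_{ii}N_{jj}}$ are annihilated. We conclude that the cosine of the angle between any two facet normals of $K$ is annihilated.

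\emph{Positions of facets.} Take $F_1,\dots,F_4$ as in part 2 of Lemma \ref{lem_crossing}, and use the signed distances to the planes of $F_1,F_2,F_3$ as coordinates. By the previous step $\dot\Gamma=0$, and every facet $F$ has an equation $b_F\cdot x=c_F$ with $\dot b_F=0$. Also $c_{F_4}\ne0$.

Consider the linear map which sends a diagonal matrix $Z$ to the form $\Gamma(v,Zv)$ on $a^\perp$. It is injective when $a_i=\sqrt{\Gamma_{ii}}$. Indeed, the value of the form at $e_i/a_i-e_j/a_j$ is $(z_i+z_j)(1-\Gamma_{ij}/(a_ia_j))$, and the second factor is positive for $i\ne j$. Since failure of injectivity is a polynomial condition, the map is injective for almost all $a$. For such $a$, (\ref{eq_metric}) and (\ref{eq_facet}) give
\begin{equation}\label{eq_scalar}
W=\frac\kappa2\,\mathrm{Id},\qquad\dot c_F=\frac\kappa2\,c_F\quad\text{for every facet $F$ crossed by $T$}.
\end{equation}
Each facet is crossed together with $F_1,\dots,F_4$ by some $T_i$. Hence every ratio $c_F/c_{F_4}$ is annihilated, and so are the vertex coordinates of $K$ divided by $c_{F_4}$. Together with $\dot\Gamma=0$, this proves the claim.
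\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_kernel}]
Write $T\sim T'$ if $K\cap T$ and $K\cap T'$ are similar polygons. We first show that the planes with a finite equivalence class have positive measure.

Take $F_1,\dots,F_4$ and the coordinates from the last step of the previous proof. These are available for every polyhedron. Consider a plane which crosses the four facets, contains no vertex of $K$, and lies outside the null set of that step. Move it smoothly while $K$ stays fixed, and let the dot now denote the time derivative. Then $\dot\Gamma=0$, $\dot b_F=0$ and $\dot c_F=0$. If all ratios of squared distances between vertices of the section are stationary, the derivation of (\ref{eq_scalar}) applies unchanged. As $c_{F_4}\ne0$, it gives $\kappa=0$ and $W=0$. So the vertices, and hence the plane, are stationary.

The map from planes to these ratios is therefore an immersion at the given plane, and it is injective on an open neighbourhood $\mathcal O$. A polygon has finitely many labellings, so each equivalence class meets $\mathcal O$ in a finite set. We may take $\mathcal O$ semialgebraic. The relation $\sim$ is semialgebraic, and so is the set $\mathcal O_\infty$ of planes in $\mathcal O$ with an infinite class. The set $\{(T,T'):T\in\mathcal O_\infty,\ T'\sim T\}$ has dimension at least $\dim\mathcal O_\infty+1$, if it is non-empty. Its projection to $T'$ has finite fibres, so its dimension is at most $3$. Hence $\mathcal O_\infty$ is a null set, as required.

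Let $\Sigma(P)=P/d(P)$ be the shape of a profile. Let $\nu_\sigma$ be the conditional distribution of $d(P_0)$ given $\Sigma(P_0)=\sigma$. It can be chosen jointly Borel in $(K,\sigma)$ \cite[Chapter 1]{Kallenberg2017}. Let $d_\sigma$ be the upper endpoint of its support, and $p_\sigma=\nu_\sigma(\{d_\sigma\})$. By the above, $\nu_{\Sigma(P_0)}$ has finite support with positive probability. Hence there is a largest $\epsilon\in\{1,\frac12,\frac13,\dots\}$ such that
\[
\mathcal S=\big\{\sigma:\ p_\sigma\ge\epsilon,\ \ \nu_\sigma\big((e^{-\epsilon}d_\sigma,d_\sigma)\big)=0\big\}
\]
has probability $\pi_K:=\PP(\Sigma(P_0)\in\mathcal S)>0$.

For $\sigma\in\mathcal S$, define an operator on bounded functions on $(0,\infty)$ by
\[
(\tau_\sigma g)(y)=\int_{(0,d_\sigma)}g(yz/d_\sigma)\dd\nu_\sigma(z).
\]
Lemma \ref{lem_product} gives
\begin{equation}\label{eq_conditional}
\EE\big[g(d(P)/d_\sigma)\,\big|\,\Sigma(P)=\sigma\big]=\EE\big[(p_\sigma g+\tau_\sigma g)(\Lambda_b)\big].
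\end{equation}
Let $g_\lambda(y)=1/y$ for $m\le y\le\lambda$, and $g_\lambda(y)=0$ otherwise. Let $J$ be the least integer with $Me^{-J\epsilon}<m$. Each application of $\tau_\sigma$ shrinks the argument by a factor of at least $e^\epsilon$, so $\tau_\sigma^Jg_\lambda=0$ on $(0,M]$. With $\sigma=\Sigma(P)$, define
\[
u_K(P,\lambda)=\sum_{j=0}^{J-1}\frac{(-1)^j}{p_\sigma^{\,j+1}}\,(\tau_\sigma^jg_\lambda)\Big(\frac{d(P)}{d_\sigma}\Big)\quad\text{if }\sigma\in\mathcal S,
\]
and $u_K(P,\lambda)=0$ otherwise. Up to its sign, each term is non-decreasing and right-continuous in $\lambda$, and bounded by $\epsilon^{-J}/m$. This proves property 1. When the sum is inserted in (\ref{eq_conditional}) it telescopes, and we obtain
\[
\EE u_K(P,\lambda)=\pi_K\,\EE g_\lambda(\Lambda_b)=\pi_KH(\lambda)/\EE\Lambda .\qedhere
\]
\end{proof}

\end{document}
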